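# The Achievable Loss Bounds for Markov Decision Processes with an Unknown Level of Transition Error

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mastin and Jaillet showed that dynamic programming with transition probabilities of total variation error at most $k$ loses at most $2B(k)$, for an explicit concave function $B$. One policy meets this bound for all $k$. We determine every bound of this kind that any planner can guarantee over finite Markov decision processes with rewards in $[0,1]$, for finite horizons and the infinite discounted horizon. A deterministic planner can guarantee a loss curve $\ell$ if and only if $\ell(a)+\ell(b)\ge 2B(a+b)$ for all error levels $a,b$ at which $\ell$ is below the maximum total reward $\bar V$. We also give an exact condition for randomized planners. On the range where $2B(k)\le\bar V$, it says that the kernel $\ell(a)+\ell(b)-2B(a+b)$ is copositive. For the infinite horizon with discount factor at least $7/8$, the largest excess over the minimax loss with known $k$ is exactly $\bar V/3$ for conventional dynamic programming, $(\sqrt5-2)\bar V$ for the best deterministic planner, and $\bar V/8$ for the best randomized planner.**

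## I. INTRODUCTION

A planner who works with estimated transition probabilities seldom knows how accurate they are. Mastin and Jaillet [1] analyzed the *nominal policy*, which treats the estimates as exact. If every transition distribution has total variation error at most $k$, this policy loses at most $2B(k)$, with $B$ defined in (1) below. They gave a tight example for undiscounted horizons $T\le(1-k)/k$. Because the nominal policy does not depend on $k$, their result is a whole curve of guarantees met by one policy. Their example leaves open which curves other policies can meet.

The function $B$ also appears in the sharp form of the simulation lemma [2] proved by Lobel and Parr [3], who note the resulting loss bound $2B(k)$. Bhamidipaty et al. [4] use it to bound reversals in the ranking of policies. Robust dynamic programming [5], [6] and minimax regret planning [7] replace the nominal policy, but both take the uncertainty set as given.

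Other work avoids fixing the size of that set. Robust satisficing [8] controls the shortfall from a target as a function of model error. Kurtz and van Parys [9] control the gap to the best robust cost over all set sizes, extending Lepski's adaptation method [10]. These methods optimize a guarantee for a given instance, and their benchmarks differ from the optimal value under the true model. Frontiers of simultaneous guarantees have been studied in estimation [11], online learning [12], [13], and online algorithms with predictions [14]. We know of no such characterization for the loss studied in [1].

This paper gives one, for both deterministic and randomized planners. The guarantees are worst case over all finite state and action sets. Every deterministically achievable curve is attained by one rule, which selects an optimistic model after charging a penalty for its distance from the estimate. The idea of trading value against fit goes back to the biased estimates of Kumar and Becker [15]. Our lower bounds rest on a three-state chain that is extremal at every error level at once. It extends the examples in [1] and [3].

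The characterization shows how far the bound of [1] can be improved. If zero loss is required when the estimate is exact, the bound can only be truncated at $\bar V$. Otherwise there is a tradeoff, and robust dynamic programming does not make it optimally. Take discount factor $0.99$, so that $\bar V=100$, and suppose that the error is at most $0.001$. The worst-case losses from Corollary 2 are as follows.

| Planner | Error $0$ | Error $0.001$ |
|---|---|---|
| Nominal | 0 | 18.02 |
| Robust, radius $0.001$ | 9.01 | 16.53 |
| Penalized optimism | 1.49 | 16.53 |

Section II defines loss curves. Section III states the two characterizations and proves the upper bounds, and Section IV gives the matching examples. Section V finds the exact cost of not knowing the error level, using a lemma proved in the Appendix.

## II. MARKOV DECISION PROCESSES AND LOSS CURVES

Fix a horizon $T\in\{1,2,\dots,\infty\}$ and a discount factor $\alpha\in(0,1]$, with $\alpha<1$ if $T=\infty$. A Markov decision process (MDP) has finitely many states and actions and a fixed initial state. Rewards are known, lie in $[0,1]$, and are collected at stages $0,\dots,T$. For finite $T$, the last reward is terminal, and rewards and transitions may depend on the stage. For $T=\infty$ they are stationary.

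Let $V^\pi(P)$ be the expected discounted reward of policy $\pi$ under transition probabilities $P$. Let $V^*(P)$ be the optimal value. It is attained in the finite set $\Pi$ of deterministic Markov policies, taken stationary when $T=\infty$. The *loss* of $\pi$ is $V^*(P)-V^\pi(P)$. The distance $d(P,P')$ is the largest total variation distance between corresponding transition distributions.

With $x_+=\max(x,0)$, define

$$\bar V=\sum_{t=0}^T\alpha^t,\qquad B(x)=\sum_{t=1}^T\alpha^t\left[1-(1-x)_+^t\right],\quad x\ge0. \tag{1}$$

For unit reward bound, the right sides of Theorems 1–3 of [1] all equal $2B(k)$. The function $B$ is continuous, concave and nondecreasing, with $B(0)=0$ and $B(x)=\bar V-1$ for $x\ge1$. For $0\le a\le b$, concavity gives $B(a+b)-B(b)\le B(2a)-B(a)\le B(2a)/2$, and hence

$$2B(a+b)-B(2a)\le 2B(b). \tag{2}$$

Let $K\subseteq[0,1]$ be a nonempty set of error levels. A *loss curve* is any function $\ell:K\to[0,\infty)$. We call $\ell$ *achievable* if, for every MDP and every estimate $\hat P$, there is a policy $\pi$ such that

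$$V^*(P)-V^\pi(P)\le\ell(k)\quad\text{for all }k\in K\text{ and all }P\text{ with }d(P,\hat P)\le k. \tag{3}$$

The policy may use randomization and the entire observed history. Its value is averaged over its randomization. We call $\ell$ *deterministically achievable* if randomization is not needed.

## III. LOSS BOUNDS FOR AN UNKNOWN ERROR LEVEL

We begin with the known bound on value error [1], [3].

*Lemma 1:* For $\pi\in\Pi$, we have $|V^\pi(P)-V^\pi(P')|\le B(d(P,P'))$.

*Proof:* Couple the two trajectories maximally for as long as they agree. They agree through stage $t$ with probability at least $(1-d(P,P'))^t$. The expected rewards at that stage therefore differ by at most $1-(1-d(P,P'))^t$. Sum with weights $\alpha^t$. ■

The *optimistic value* at radius $a$ is

$$U(a)=\max\{V^\pi(P):\ \pi\in\Pi,\ d(P,\hat P)\le a\}.$$

Let $\pi_a$ be a maximizing policy. Both can be found by dynamic programming with an additional maximization over each transition distribution [16].

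*Lemma 2:* If $d(P,\hat P)\le b$, then

$$V^*(P)\le U(b),\qquad V^{\pi_a}(P)\ge\big(U(a)-B(a+b)\big)_+ .$$

*Proof:* The first inequality follows from the definition of $U$. The model attaining $U(a)$ is within $a+b$ of $P$. The second thus follows from Lemma 1 and the nonnegativity of rewards. ■

For randomized planners we need a functional of priors on the error level. Let $\mu$ be a probability distribution with finite support $F\subseteq[0,1]$. For $u:F\to[0,\bar V]$, set

$$\Gamma(\mu,u)=\sum_{b}\mu(b)u(b)-\max_{a\in F}\sum_b\mu(b)\big(u(a)-B(a+b)\big)_+ . \tag{4}$$

Define

$$\Phi(\mu)=\max_u\Gamma(\mu,u),\qquad Q(\mu)=\sum_{a,b}\mu(a)\mu(b)B(a+b).$$

*Lemma 3:* Let $a_0=\min F$, $a_1=\max F$ and $H(a)=\sum_b\mu(b)B(a+b)$. Then $\Phi(\mu)\le Q(\mu)$, with equality whenever

$$B(a_0+a_1)+H(a_1)-H(a_0)\le\bar V. \tag{5}$$

Condition (5) holds if $2B(a_1)\le\bar V$.

*Proof:* In (4), drop the positive parts and replace the maximum by the average over $a\sim\mu$. This gives $\Gamma(\mu,u)\le Q(\mu)$.

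For equality, take $u(a)=c+H(a)$, where $c=B(a_0+a_1)-H(a_0)$. For $a\ge a_0$, the difference $B(a+b)-B(a_0+b)$ is nonincreasing in $b$. Hence

$$B(a+a_1)-B(a_0+a_1)\le H(a)-H(a_0)\le B(a+a_0)-B(2a_0). \tag{6}$$

The left inequality gives $u(a)\ge B(a+a_1)$, so the positive parts in (4) have no effect. Condition (5) gives $u(a)\le u(a_1)\le\bar V$. Every sum under the maximum in (4) equals $c$, so $\Gamma(\mu,u)=Q(\mu)$.

Finally, the right inequality in (6) and (2) bound the left side of (5) by $2B(a_1)$. ■

These lemmas give the upper bounds in our two main characterizations.

*Theorem 1:* A loss curve $\ell$ is deterministically achievable if and only if

$$\ell(a)+\ell(b)\ge2B(a+b)\quad\text{for all }a,b\in K\text{ with }\ell(a),\ell(b)<\bar V. \tag{7}$$

When (7) holds, a policy in $\Pi$ suffices.

*Proof:* Necessity is shown in Section IV. Assume (7), and let $K'=\{a\in K:\ell(a)<\bar V\}$. Every policy satisfies (3) at levels outside $K'$, so we may assume $K'$ is nonempty. Put

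$$\sigma=\sup_{a\in K'}\left[U(a)-\tfrac12\ell(a)\right]. \tag{8}$$

Take a sequence $a_n$ approaching this supremum. Since $\Pi$ is finite, we may pass to a subsequence on which $\pi_{a_n}$ is a single policy $\pi$. If $k\in K'$ and $d(P,\hat P)\le k$, then Lemma 2 and (7) give

$$V^\pi(P)\ge U(a_n)-B(a_n+k)\ge U(a_n)-\tfrac12\ell(a_n)-\tfrac12\ell(k).$$

Letting $n\to\infty$,

$$V^\pi(P)\ge\sigma-\tfrac12\ell(k)\ge U(k)-\ell(k)\ge V^*(P)-\ell(k).\qquad■$$

We call the rule (8) *penalized optimism*. For finite $K$ it requires at most $|K|$ optimistic dynamic programs.

*Theorem 2:* A loss curve $\ell$ is achievable if and only if

$$\sum_k\mu(k)\ell(k)\ge\Phi(\mu)\quad\text{for every finitely supported distribution }\mu\text{ on }K. \tag{9}$$

When (9) holds, it suffices to draw one policy from $\Pi$ at stage $0$. If $2B(k)\le\bar V$ on $K$, then (9) is equivalent to copositivity of $\ell(a)+\ell(b)-2B(a+b)$, that is,

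$$\sum_{a,b}\mu(a)\mu(b)\big[\ell(a)+\ell(b)-2B(a+b)\big]\ge0\quad\text{for all such }\mu. \tag{10}$$

*Proof:* The equivalence with (10) follows from Lemma 3, and necessity is shown in Section IV.

Assume (9) and fix a finite set $F\subseteq K$. Consider the matrix game in which the planner selects $a\in F$, nature selects $b\in F$, and the planner pays

$$U(b)-\big(U(a)-B(a+b)\big)_+-\ell(b).$$

Against any mixed strategy $\mu$ of nature, some $a$ in the support of $\mu$ has expected payment $\Gamma(\mu,U)-\sum_b\mu(b)\ell(b)\le0$. By the minimax theorem, some distribution $\nu$ on $F$ has nonpositive expected payment against every $b$. By Lemma 2, playing $\pi_a$ with $a\sim\nu$ satisfies (3) at all levels in $F$.

For each $k$, the distributions on $\Pi$ that satisfy (3) at level $k$ form a closed subset of a compact simplex. Every finite family of these sets has a common point, so the whole family does. ■

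## IV. TIGHT EXAMPLES

Each example is a stationary MDP with one decision, made in an initial state that is never revisited. Each action enters its own *branch*. Since the choice precedes all observations, dependence on history is of no use.

*Lemma 4:* For every *height* $u\in[0,\bar V]$, there is a three-state branch with transition probabilities $P_z$, indexed by a *setting* $z\ge0$, such that $d(P_z,P_{z'})\le|z-z'|$ and the value of entering the branch under $P_z$ is

$$\big(u-B(z)\big)_+ .$$

The rewards do not depend on $z$.

*Proof:* Since $B(1)=\bar V-1$, we can write $u=r+B(x)$ with $r,x\in[0,1]$ and with $r=0$ unless $x=1$. The entering action pays $r$. The states are $G$, $C$ and $Z$. State $G$ pays $1$ at each stage, including the terminal stage, and the other two pay $0$. With $\bar z=\min(z,x)$, the transitions are as follows.

| From | To $G$ | To $C$ | To $Z$ |
|---|---|---|---|
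| Entering action, or $C$ | $x-\bar z$ | $1-x$ | $\bar z$ |
| $G$ | $1-\bar z$ | $0$ | $\bar z$ |
| $Z$ | $0$ | $0$ | $1$ |

The distance bound is immediate. At stage $t\ge1$, the chain is outside $Z$ with probability $(1-\bar z)^t$ and is in $C$ with probability $(1-x)^t$. Its value is therefore

$$r+\sum_{t=1}^T\alpha^t\left[(1-\bar z)^t-(1-x)^t\right]=u-B(\bar z).$$

This equals $(u-B(z))_+$ if $z\le x$. It also does if $z>x$, because then either $u=B(x)$ or $x=1$. ■

*Proof of necessity in Theorem 1:* Suppose (7) fails at $a,b$, labeled so that $\ell(b)\le\ell(a)$. Put $\beta=B(a+b)$. Then $\ell(b)<\beta<\bar V$, and we can choose $u$ with

$$\max\{\beta,\ell(a)\}<u<\min\{\bar V,\ 2\beta-\ell(b)\}.$$

Use two branches of heights $u$ and $\beta$, with estimated settings $a$ and $b$, respectively. Consider the following two true models.

| True settings | Distance from $\hat P$ | Value of branch 1 | Value of branch 2 |
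|---|---|---|---|
| $(0,\ a+b)$ | at most $a$ | $u$ | $0$ |
| $(a+b,\ 0)$ | at most $b$ | $u-\beta$ | $\beta$ |

Choosing branch 2 loses $u>\ell(a)$ in the first model. Choosing branch 1 loses $2\beta-u>\ell(b)$ in the second. No deterministic policy satisfies (3). ■

*Proof of necessity in Theorem 2:* Fix $\mu$ with support $F$, a function $u:F\to[0,\bar V]$, and an integer $n\ge1$. For each $a\in F$, create $n$ branches of *type* $a$, each with height $u(a)$ and estimated setting $a$.

Draw the true model as follows. Draw $b\sim\mu$, and mark a uniformly random branch of type $b$. Give the marked branch setting $0$. For every $a$, give the unmarked branches of type $a$ setting $a+b$. The resulting model is within $b$ of the estimate, and its optimal value is at least $u(b)$.

A fixed branch of type $a$ is marked with probability at most $1/n$. Its expected value is thus at most

$$\sum_b\mu(b)\big(u(a)-B(a+b)\big)_++\bar V/n.$$

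Every policy therefore has expected loss at least $\Gamma(\mu,u)-\bar V/n$. A policy satisfying (3) has expected loss at most $\sum_b\mu(b)\ell(b)$. Let $n\to\infty$ and maximize over $u$. ■

## V. THE COST OF NOT KNOWING THE ERROR LEVEL

The case of a single error level supplies our benchmark.

*Corollary 1:* For $K=\{k\}$, the smallest achievable loss is $B(2k)$, with or without randomization.

*Proof:* Apply Theorem 1 for the upper bound. For the lower bound, apply Theorem 2 and Lemma 3 to the point mass at $k$. ■

We next find what a planner must give up at other levels in order to be optimal at one level.

*Corollary 2:* The following hold for every $T$ and $\alpha$ allowed in Section II.

(a) If $\ell$ is achievable, $0\in K$ and $\ell(0)=0$, then $\ell(k)\ge\min\{2B(k),\bar V\}$ on $K$. This is the exact worst-case loss of the nominal policy.

(b) Let $K=[0,\rho]$. Every achievable curve with $\ell(\rho)=B(2\rho)$ is pointwise at least

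$$\ell_\rho(k)=2B(k+\rho)-B(2\rho),$$

and $\ell_\rho$ is deterministically achievable.

(c) For $k\le\rho$, the worst-case loss of robust dynamic programming with radius $\rho$ is exactly $B(k+\rho)$.

*Proof:* For (a), suppose $\ell(k)<\min\{2B(k),\bar V\}$, and use the two-branch example with $a=k$ and $b=0$. Zero loss in the second model forces branch 2 with probability one. The policy then loses more than $\ell(k)$ in the first model. The matching upper bound for the nominal policy is that of [1], together with the trivial bound $\bar V$.

For (b), let $k<\rho$, and let $\mu$ put mass $p$ on $k$ and $1-p$ on $\rho$. As $p\to0$, the left side of (5) tends to $B(2\rho)<\bar V$. For small $p$, Theorem 2 and Lemma 3 therefore give

$$p\,\ell(k)+(1-p)B(2\rho)\ge p^2B(2k)+2p(1-p)B(k+\rho)+(1-p)^2B(2\rho).$$

Subtract $(1-p)B(2\rho)$, divide by $p$, and let $p\to0$ to obtain $\ell(k)\ge\ell_\rho(k)$. Conversely, for $a,b\le\rho$, concavity gives $B(a+\rho)+B(b+\rho)\ge B(a+b)+B(2\rho)$. This is (7) for $\ell_\rho$.

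For (c), the robust policy maximizes $\min_{P'}V^\pi(P')$ over the ball $d(P',\hat P)\le\rho$. This ball is a product of compact convex sets, one for each transition distribution. For such sets the max-min value equals $\min_{P'}V^*(P')$ [5], [6]. If $d(P,\hat P)\le k\le\rho$, then Lemma 1 shows that this value is at least $V^*(P)-B(k+\rho)$. Since $P$ lies in the ball, the upper bound follows.

For tightness, use a branch of height $B(k+\rho)$ with estimated setting $k$ and true setting $0$. Add an action that pays $\epsilon>0$ and leads to $Z$. The branch has robust value $0$, so the robust policy takes the added action and loses $B(k+\rho)-\epsilon$. Let $\epsilon\to0$. ■

The robust curve is exactly midway between the constant $B(2\rho)$ and the optimal curve $\ell_\rho$. When the error is smaller than feared, robust dynamic programming thus obtains half of the available reduction in worst-case loss.

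For the rest of this section, let $T=\infty$. Then $B(x)/\bar V=\alpha x/(1-\alpha+\alpha x)$ for $x\le1$. Define

$$s(k)=1+\frac{2\alpha k}{1-\alpha},$$

and let $\varphi(s)\in L^2(0,\infty)$ be the function $\omega\mapsto\sqrt2\,e^{-s\omega}$. For $a,b\le1/2$,

$$1-\frac{B(a+b)}{\bar V}=\frac{2}{s(a)+s(b)}=\big\langle\varphi(s(a)),\varphi(s(b))\big\rangle. \tag{11}$$

This identity makes the randomized frontier explicit. An achievable curve is *Pareto optimal* if no other achievable curve is pointwise at most it.

*Corollary 3:* Let $T=\infty$ and $K=[0,\kappa]$, where $\kappa\le1/2$ and $2B(\kappa)\le\bar V$. Let $\mathcal C$ be the closed convex hull of $\{\varphi(s(k)):k\in K\}$. The Pareto optimal curves are exactly

$$\ell^\zeta(k)=B(2k)+\bar V\,\|\varphi(s(k))-\zeta\|^2,\qquad\zeta\in\mathcal C .$$

*Proof:* By (11), $Q(\mu)=\min_{\zeta\in\mathcal C}\sum_k\mu(k)\ell^\zeta(k)$, with the minimum attained at the mean of $\varphi(s(k))$ under $\mu$. Each $\ell^\zeta$ is therefore achievable by Theorem 2 and Lemma 3.

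Conversely, let $\ell$ be achievable. The set $\mathcal C$ is compact and convex. The sum $\sum_k\mu(k)[\ell^\zeta(k)-\ell(k)]$ is linear in $\mu$, and continuous and convex in $\zeta$. On any finite subset of $K$, the minimax theorem [17] gives a $\zeta$ with $\ell^\zeta\le\ell$. Compactness gives one $\zeta$ for all of $K$.

Finally, suppose $\ell^{\zeta'}\le\ell^\zeta$. The inequality $\|h-\zeta'\|^2\le\|h-\zeta\|^2$ is affine in $h$, so it holds throughout $\mathcal C$. Taking $h=\zeta$ gives $\zeta'=\zeta$. ■

When nothing is known about $k$, the constraint that values lie in $[0,\bar V]$ becomes active and (10) no longer applies. The following lemma handles this regime.

*Lemma 5:* Let $F\subset[1,\infty)$ be finite and nonempty, and let $v:F\to[0,\infty)$. Define

$$w(s,q)=\frac2{s+q}-v(s),\qquad R(s,q)=w(q,q)_+-w(s,q)_+ .$$

There is a distribution $\nu$ on $F$ such that $\sum_s\nu(s)R(s,q)\le1/8$ for every $q\in F$.

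Its proof appears in the Appendix.

*Theorem 3:* Let $T=\infty$, $\alpha\ge7/8$ and $K=[0,1]$, and consider the curve $\ell(k)=B(2k)+\delta\bar V$.

(a) The nominal policy guarantees $\ell$ if and only if $\delta\ge1/3$.

(b) The curve is deterministically achievable if and only if $\delta\ge\sqrt5-2$.

(c) The curve is achievable if and only if $\delta\ge1/8$.

*Proof:* If $k\ge1/2$ and $\delta\ge1/8$, then $\ell(k)=(\alpha+\delta)\bar V\ge\bar V$. We therefore need only consider $k\le1/2$. On this range, $y=B(k)/\bar V$ takes every value in $[0,7/9]$, and

$$B(2k)/\bar V=2y/(1+y).$$

For (a), Corollary 2(a) gives the excess $\min\{2y,1\}-2y/(1+y)$. Its maximum is $1/3$, attained at $y=1/2$.

For (b), let $g=(\sqrt5-1)/2$. We use the identities

$$g^3=\sqrt5-2,\qquad 1+g=1/g,\qquad 2g^2+g^3=1.$$

Suppose $\delta=g^3$, $a\le b$ and $\ell(b)<\bar V$, and put $y=B(b)/\bar V$. Then $2y/(1+y)<2g^2$, so $y<g$. By (2),

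$$2B(a+b)-B(2a)-B(2b)\le2B(b)-B(2b)=\frac{2y^2}{1+y}\bar V<2g^3\bar V .$$

Thus (7) holds. If $\delta<g^3$, take $a=0$ and choose $b$ with $B(b)=g\bar V$. Then $\ell(0),\ell(b)<\bar V$, while

$$\ell(0)+\ell(b)=(2g^2+2\delta)\bar V<2g\bar V=2B(b).$$

Thus (7) fails.

For the lower bound in (c), choose $b$ with $B(b)=2\bar V/3$, so that $B(2b)=4\bar V/5$. Take

$$\mu(0)=\tfrac38,\qquad\mu(b)=\tfrac58,\qquad u(0)=\tfrac23\bar V,\qquad u(b)=\bar V .$$

The first sum in (4) is $7\bar V/8$, and both sums under the maximum are $\bar V/4$. Hence $\Phi(\mu)\ge5\bar V/8$. Since $\sum_k\mu(k)B(2k)=\bar V/2$, Theorem 2 requires $\delta\ge1/8$.

For the upper bound, take any finitely supported $\mu$ on $[0,1/2]$ and any $u$. Apply Lemma 5 to the points $s(a)$ with $\mu(a)>0$, setting $v(s(a))=1-u(a)/\bar V$. By (11),

$$u(a)-B(a+b)=\bar V\,w(s(a),s(b)).$$

It follows that

$$\Gamma(\mu,u)-\sum_b\mu(b)B(2b)\le\bar V\min_a\sum_b\mu(b)R(s(a),s(b))\le\bar V/8,$$

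where the last step averages over the distribution in Lemma 5. This is (9) with $\delta=1/8$. ■

## VI. CONCLUSIONS

We have characterized all loss curves that can be guaranteed without knowing the transition error, and the bound of [1] is the special case with no loss at error zero. Randomization does not lower the minimax loss at a known error level. In the setting of Theorem 3, however, it lowers the cost of not knowing that level from $(\sqrt5-2)\bar V$ to $\bar V/8$.

The deterministic lower bound uses two actions, whereas the randomized lower bound uses arbitrarily many. The randomized frontier for a fixed number of actions remains open. Our examples also involve an irreversible decision, so better curves may be possible when the planner can return to earlier states and learn.

## APPENDIX

*Proof of Lemma 5:* View $R$ as a matrix game in which the row player selects $s$ and minimizes. Suppose the lemma fails, and choose an inclusion-minimal $F$ for which the value $\Delta$ exceeds $1/8$.

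An optimal column strategy has full support. Otherwise it would guarantee $\Delta$ in the smaller game with rows and columns restricted to its support. By complementary slackness, an optimal row strategy $\nu$ satisfies

$$\sum_s\nu(s)R(s,q)=\Delta\qquad\text{for every }q\in F. \tag{12}$$

Since $R(s,q)\le w(q,q)_+$, it follows that $1/8<w(q,q)\le1/q$ on $F$. A singleton game has value zero, so $\tau=\max F$ satisfies $1<\tau<8$. We also have

$$R(s,q)\le w(q,q)-w(s,q). \tag{13}$$

Recall that $\langle\varphi(s),\varphi(q)\rangle=2/(s+q)$. Define

$$D=\|\varphi(1)-\varphi(\tau)\|^2=\frac{(\tau-1)^2}{\tau(\tau+1)},\qquad r=\frac1{\tau D}=\frac{\tau+1}{(\tau-1)^2}.$$

For $s\in[1,\tau]$, define

$$x(s)=\frac{\langle\varphi(s)-\varphi(\tau),\varphi(1)-\varphi(\tau)\rangle}{D}=\frac{(\tau-s)(s+2\tau+1)}{(\tau-1)(s+1)(s+\tau)},$$

$$n(s)=\frac{\|\varphi(s)-\varphi(\tau)\|^2}{D}=\frac{(\tau+1)(\tau-s)^2}{(\tau-1)^2\,s\,(s+\tau)}.$$

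Direct expansion gives

$$1-x=\frac{\tau(s-1)(s+\tau+2)}{(\tau-1)(s+1)(s+\tau)},$$

$$n-x^2=x(1-x)\,\frac{(s-1)(\tau-s)(s+\tau+1)}{s(s+2\tau+1)(s+\tau+2)}.$$

In particular, $0\le x\le1$. The ratio $(\tau-s)/(s+2\tau+1)$ increases with $\tau$, so the last fraction above is at most $(s-1)(8-s)/(s(s+17))$. This is below $1/5$ because $6s^2-28s+40>0$. Therefore

$$n\le x-\tfrac45\,x(1-x). \tag{14}$$

Write $\mathbb E$ for expectation over $s\sim\nu$, and put $X=\mathbb E[x]$ and $Y=\mathbb E[x(1-x)]\ge0$. We derive two bounds on $\Delta$.

*First bound.* By (13),

$$R(s,q)+R(q,s)\le\frac1s+\frac1q-\frac4{s+q}=\|\varphi(s)-\varphi(q)\|^2 .$$

Average (12) over $q\sim\nu$ and symmetrize. Then apply the Cauchy–Schwarz inequality to get

$$\Delta\le\mathbb E\|\varphi(s)-\varphi(\tau)\|^2-\|\mathbb E[\varphi(s)-\varphi(\tau)]\|^2\le D\left(\mathbb E[n]-X^2\right).$$

With (14), this yields

$$\Delta/D\le X(1-X)-\tfrac45Y. \tag{15}$$

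*Second bound.* We claim that $w(s,1)\ge w(\tau,1)$ whenever $\nu(s)>0$. The formula for $w(s,1)$ makes sense whether or not $1\in F$. The difference $w(s,q)-w(\tau,q)$ is nonincreasing in $q$, and $w(\tau,q)\ge w(\tau,\tau)>0$ on $F$. If the claim failed, we would have $R(\tau,q)<R(s,q)$ for every $q\in F$, contradicting the optimality of $\nu$.

For such $s$, the claim and (13) give

$$R(s,\tau)\le w(\tau,\tau)-w(s,\tau)+w(s,1)-w(\tau,1)=D\,x(s).$$

We also have $R(s,\tau)\le1/\tau=Dr$. For $x\in[0,1]$, the inequality $\min(r,x)\le rx+x(1-x)$ holds, as is seen by treating $x\le r$ and $x\ge r$ separately. Taking $q=\tau$ in (12), we obtain

$$\Delta/D\le rX+Y. \tag{16}$$

*Combining the bounds.* For $0\le\lambda\le4/5$, add $\lambda$ times (16) to (15). This gives $(1+\lambda)\Delta/D\le X(1+\lambda r-X)$, and hence

$$\Delta\le\frac{D(1+\lambda r)^2}{4(1+\lambda)}. \tag{17}$$

Note that $r$ decreases and $D$ increases with $\tau$. We distinguish three cases.

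*Case 1:* $r>1/2$. Then $\tau<9/2$, so $D<49/99$. Taking $\lambda=0$ gives $\Delta<1/8$.

*Case 2:* $5/14\le r\le1/2$. Take $\lambda=(1-2r)/r\in[0,4/5]$. The right side of (17) becomes

$$Dr(1-r)=\frac{\tau-3}{(\tau-1)^2}=\frac18-\frac{(\tau-5)^2}{8(\tau-1)^2}\le\frac18 .$$

*Case 3:* $r<5/14$. Then $\tau_0<\tau<8$, where $\tau_0$ is the point at which $r=5/14$. Take $\lambda=4/5$. The right side of (17) is at most $1/8$ exactly when

$$f(\tau)=\frac1r+\frac85+\frac{16r}{25}-\frac{9\tau}{10}\le0 .$$

The function $f$ is convex on $(1,\infty)$, because

$$\frac1r=\tau-3+\frac4{\tau+1},\qquad r=\frac1{\tau-1}+\frac2{(\tau-1)^2}.$$

Case 2 uses $\lambda=4/5$ at $\tau_0$, so $f(\tau_0)\le0$. Also

$$f(8)=\frac{49}{9}+\frac85+\frac{144}{1225}-\frac{36}{5}<0.$$

Thus $f\le0$ on $[\tau_0,8]$.

In every case $\Delta\le1/8$, a contradiction. ■

## REFERENCES

[1] A. Mastin and P. Jaillet, "Loss bounds for uncertain transition probabilities in Markov decision processes," in *IEEE Conference on Decision and Control*, 2012.

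[2] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[3] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," arXiv:2406.16249, 2024.

[4] L. M. Bhamidipaty, E. S. Whitammer, D. Abel, M. J. Kochenderfer, and S. Ramamoorthy, "Imperfect world models are exploitable," arXiv:2605.15960, 2026.

[5] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, no. 2, 2005.

[6] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, no. 5, 2005.

[7] M. Rigter, B. Lacerda, and N. Hawes, "Minimax regret optimisation for robust planning in uncertain Markov decision processes," in *AAAI*, 2021.

[8] H. Ruan, S. Zhou, Z. Chen, and C. P. Ho, "Robust satisficing MDPs," in *ICML*, 2023.

[9] J. Kurtz and B. P. G. van Parys, "Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions," Optimization Online, 2026.

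[10] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, 1991.

[11] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, no. 6, 1996.

[12] W. M. Koolen, "The Pareto regret frontier," in *NIPS*, 2013.

[13] T. Lattimore, "The Pareto regret frontier for bandits," in *NIPS*, 2015.

[14] A. Elenter, S. Angelopoulos, C. Dürr, and Y. Lefki, "Overcoming brittleness in Pareto-optimal learning-augmented algorithms," in *NeurIPS*, 2024.

[15] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Transactions on Automatic Control*, vol. 27, no. 1, 1982.

[16] A. L. Strehl and M. L. Littman, "An analysis of model-based interval estimation for Markov decision processes," *Journal of Computer and System Sciences*, vol. 74, no. 8, 2008.

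[17] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, 1958.
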